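# Finding Adam under regular noise: a threshold at degree $n^{\log 2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study root finding in a uniform random recursive tree on $n$ vertices, when only its unlabeled union with an independent noise graph is observed. For $d$-regular noise, root finding was known to be possible in random models with $d=o(\log n)$. We show that the threshold is $d=n^{\log 2+o(1)}$. If $d\le n^{\log 2-\eta}$ for a fixed $\eta>0$, then for every $d$-regular noise graph, a polynomial-time procedure does asymptotically as well as the best procedure that sees the noiseless tree. If the noise is a uniformly random $d$-regular graph and $n^{\log 2+\eta}\le d\le n^{1-\eta}$, then the smallest confidence set has $n^{1-\log 2+o(1)}$ vertices. More generally, we determine the threshold exponent for uniformly random noise with prescribed polynomially large degrees, under concentration and monotonicity assumptions on the degree histogram. The procedure also works under Erdős–Rényi noise of average degree at most $(\frac12-\eta)\log^2 n/\log\log n$.

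## 1. Introduction

Network archaeology asks what a single snapshot of a growing network reveals about its past. Its basic problem is to locate the first vertex. Bubeck, Devroye, and Lugosi [4] showed that in a uniform random recursive tree, a set whose size depends only on $\varepsilon$ captures the root with probability $1-\varepsilon$. The best such set consists of the vertices of highest rumor centrality (Shah and Zaman [11], Crane and Xu [5]). Addario-Berry, Fontaine, Khanfir, Langevin, and Têtu [1] proved that $C\exp(C\sqrt{\log(1/\varepsilon)})$ vertices suffice.

Much less is known when the tree is mixed with spurious edges. Crane and Xu [6] introduced the model in which an independent Erdős–Rényi graph is added to the tree. They conjectured that bounded confidence sets exist when its average degree is $o(\log n)$. Devroye, Lugosi, and Maitra [7] proved this by discarding the vertices of low degree. They also treated a random perfect matching, and outlined an extension to random $d$-regular graphs with $d=o(\log n)$. Bhamidi and Sakanaveeti [2] gave a different method for Erdős–Rényi noise of bounded average degree. For other networks with cycles, see Briend, Calvillo, and Lugosi [3].

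The results of [2, 7] concern noise degrees that are negligible compared with the degree of the root, which is about $\log n$. They leave open how much noise it takes to hide the root.

We answer this question for regular and nearly regular noise. The root survives $n^{0.69}$ noise edges at every vertex, whatever the structure of the regular noise graph, and with no asymptotic loss of accuracy. A uniformly random regular graph of degree $n^{0.70}$ hides it among about $n^{0.307}$ vertices. For the degree sequences that we consider, the transition follows a simple rule, valid up to factors $n^{o(1)}$. The root can be found exactly when the noise is subcritical on the set of vertices whose observed degree is at least that of the root.

### 1.1 Model definition and main results

Logarithms are natural, and $L=\log n$.

**Definition 1.1 (Noisy recursive trees).** A uniform random recursive tree (URRT) $T$ on the set of *labels* $[n]$ is obtained by joining each $i\ge2$ to an independent uniform parent $\pi(i)\in[i-1]$. Let $V$ be a set of $n$ vertices, let $\phi:[n]\to V$ be a uniform bijection, and let $G$ be a graph on $V$, with $T,\phi,G$ independent. The statistician observes the simple graph
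$$H=\phi(T)\cup G$$
and looks for the root $\phi(1)$. We write $K_n(\varepsilon)$ for the least $K$ such that some rule selects at most $K$ vertices and captures the root with probability at least $1-\varepsilon$.

Our benchmark is the noiseless posterior $\Pi(v)=\mathbb P(\phi(1)=v\mid\phi(T))$.

**Definition 1.2 (Lossless procedures).** A procedure that computes from $H$ a probability vector $\widehat\Pi$ on $V$ is *lossless* if $\mathbb E\|\widehat\Pi-\Pi\|_1\to0$.

A set $S$ computed from $H$ contains the root with probability $\mathbb E\,\Pi(S)$. So, for a lossless procedure, the $K$ vertices with the largest values of $\widehat\Pi$ attain the optimal noiseless success probability up to $o(1)$, uniformly in $K$. By [1], this gives $K_n(\varepsilon)\le C\exp(C\sqrt{\log(1/\varepsilon)})$ for all large $n$.

**Theorem 1.3 (Regular noise).** *Fix $\eta>0$.*

1. *There is a polynomial-time procedure, depending only on $d$ and $\eta$, that is lossless for every $d$-regular graph $G$ with $d\le n^{\log2-\eta}$.*
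2. *If $G$ is a uniformly random $d$-regular graph and $n^{\log 2+\eta}\le d\le n^{1-\eta}$, then $K_n(\varepsilon)=n^{1-\log2+o(1)}$ for every fixed $\varepsilon\in(0,1)$.*

Next we allow the noise degrees to fluctuate around a central value $d=d_n$. Write $\xi_v=d_G(v)-d$. When $d$ is an integer, let $\mu(j)$ be the fraction of vertices with $\xi_v=j$.

**Definition 1.4 (Tame degrees).** A sequence of graphical degree sequences is *tame* if:

- **(D1)** $\max_v|\xi_v|\le n^{o(1)}$, and for each $\rho>0$ there is $c>0$ such that $\sum_{|j|>\rho L}\mu(j)\le n^{-c}$ for large $n$;
- **(D2)** $\mu(0)=n^{-o(1)}$, and $\mu(j)\le n^{o(1)}(\mu(i)+1/n)$ uniformly over $0\le i\le j$.

The degrees in a URRT have a geometric tail with ratio $1/2$. Hence the fraction of vertices of $H$ with degree at least $d+L$ is approximately
$$q=\sum_j\mu(j)\min\{1,2^{\,j-L}\}.$$

**Theorem 1.5 (Noise with prescribed degrees).** *Fix $\eta>0$ and let $n^\eta\le d\le n^{1-\eta}$. Let $G$ be uniform among the graphs on $V$ with a given tame multiset of degrees.*

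1. *If $dq\le n^{-\eta}$, there is a lossless polynomial-time procedure.*
2. *If $dq\ge n^{\eta}$, then $K_n(\varepsilon)=n^{1+o(1)}q$ for every fixed $\varepsilon\in(0,1)$.*

**Remark 1.6 (Mean against variance).** Suppose that the degrees have a Gaussian profile of variance $sL$, with $s>0$ fixed. By this we mean that $\max_v|\xi_v|\le n^{o(1)}$ and $\mu(j)+1/n=n^{o(1)}(e^{-j^2/(2sL)}+1/n)$ uniformly in $j$. The threshold is then $d=n^{\beta(s)+o(1)}$, where
$$\beta(s)=\min_{0\le x\le1}\Big\{\frac{x^2}{2s}+(1-x)\log2\Big\}=\begin{cases}\log2-\frac s2\log^22,& s\le1/\log2,\\[2pt] \frac1{2s},& s\ge1/\log2.\end{cases}$$
Thus degree fluctuations as small as $\sqrt{\log n}$ change the tolerable noise level by a power of $n$.

The positive results follow from a deterministic condition on the noise.

**Theorem 1.7 (Arbitrary noise graphs).** *Fix $\delta\in(0,1)$. Suppose that the graphs $G=G_n$ and the real numbers $d=d_n$ satisfy:*

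- **(A1)** *the maximum degree of $G$ is at most $n^{1-\delta}$;*
- **(A2)** *for each fixed $\rho>0$, all but $o(n)$ vertices have $|\xi_v|\le\rho L$;*
- **(A3)** *$\max_v\sum_{u\in N_G(v)}w_u=o(L)$, where $w_u=\min\{1,2^{\,\xi_u-(1-\delta)L}\}$.*

*Then the polynomial-time procedure of Section 3, whose inputs are $H$, $d$ and $\delta$, is lossless.*

By conditioning on $G$, the theorem also applies to random graphs that satisfy these conditions in probability. In particular, it covers the Erdős–Rényi, matching and regular noise models of [7].

**Corollary 1.8.** *Lossless polynomial-time root finding is possible if $G$ is any graph of maximum degree $o(\log n)$. It is also possible if $G=\mathbb G(n,\lambda/n)$ with $\lambda\le(\frac12-\eta)\log^2n/\log\log n$ for a fixed $\eta>0$.*

We outline the proofs. The procedure builds on two ideas of [7]: filtering by degree, and exchangeability of the subtrees hanging from the early vertices. We filter twice, keeping the vertices that have many high-degree neighbors. This leaves a noise-free subforest containing the early part of $T$. A stricter filter produces a sample of vertices that is spread over the branches of $T$ in the correct proportions, and these proportions determine $\Pi$.

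The lower bound is the main part of the paper. Regular noise discloses almost all tree degrees exactly, so an alternative explanation of $H$ has to respect them. We construct such explanations from *decoys*, which are late vertices whose observed degrees happen to equal those of early ones. In the regular case they arrive around time $\sqrt n$. An estimate for the number of matchings in a bipartite expander shows that a vertex can trade its late children with a decoy at small cost. We then run a second moment argument in which only one component of the intersection of two candidate trees is counted, namely the component of the root.

**Notation.** We write $k_i$ for the degree of $i$ in $T$, and $D_i$ for its set of descendants, including $i$. The subtree spanned by $[m]$ is $T[m]$, and $[x]$ means $[\lfloor x\rfloor]$. We abbreviate $\xi_{\phi(i)}$ to $\xi_i$. An edge of $T$ is *double* if its image also belongs to $G$. We set $p=d/n$. "With high probability" (w.h.p.) means with probability tending to one.

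**Organization of the rest of the paper.** Section 2 collects estimates for URRTs and for graphs with given degrees. Theorem 1.7 is proved in Section 3 and the lower bound in Section 4. Section 5 deduces the remaining results, and Section 6 discusses what is left open.

## 2. Preliminary results

### 2.1 Degrees and subtrees in uniform random recursive trees

Let $i_1,\dots,i_r$ be distinct labels. Let $N_j$ count the children of $i_j$ in a given set of later labels, and put $\lambda_j=\mathbb EN_j$. Independence of the parents and the inequality $1+x\le e^x$ give, for all real $t_j$,
$$\mathbb E\exp\Big(\sum_jt_jN_j\Big)\le\prod_j\exp\big(\lambda_j(e^{t_j}-1)\big).\tag{2.1}$$
So these counts obey the Chernoff bounds for independent Poisson variables. For $i\le x\le x'\le n$, the expected number of children of $i$ in $(x,x']$ is $\log(x'/x)+O(1)$.

Given a cutoff $m\le n$, put $\ell=\log(n/m)$. For $i\le m$, let $a_i$ be the number of children of $i$ with label greater than $m$.

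**Lemma 2.1.**

1. *For all real $t$, $\mathbb E\,\#\{i:k_i\ge t\}\le2n2^{-t}$. W.h.p., $\max_ik_i\le3L$ and $\#\{i:k_i\ge t\}\le L^2n2^{-t}$ for all $t$.*
2. *Let $r$ be fixed, $m\ge n^{1/3}$ and $\ell\ge1$. For distinct $i_1,\dots,i_r\le m$ and integers $0\le s_j\le3L$,*
$$\mathbb P(a_{i_j}=s_j\text{ for all }j)=\big(1+O(L^2/m)\big)\prod_je^{-\ell}\ell^{s_j}/s_j!\,.$$

*Proof.* Let $f_j(n)$ be the expected number of labels with at least $j$ children. For $j\ge1$,
$$f_j(n+1)=(1-1/n)f_j(n)+f_{j-1}(n)/n,$$
so $f_j(n)\le n2^{-j}$ by induction. Markov's inequality and a union bound over the integers $1\le t\le3L$ complete the first part.

With $s=\sum_js_j$, the probability in the second part equals
$$\prod_{m<v\le n}\Big(1-\frac r{v-1}\Big)\cdot\frac1{\prod_js_j!}\sum_{v_1,\dots,v_s}\ \prod_{h=1}^s\frac1{v_h-1-r},$$
where the sum is over distinct labels greater than $m$. The first product is $e^{-r\ell}(1+O(1/m))$, and the sum is $\ell^s(1+O(L^2/m))$. ∎

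Deleting the edges of $T[k]$ splits $T$ into *pieces* $T_1,\dots,T_k$, with $i\in T_i$ and $T_k=D_k$. We use the following standard Pólya urn facts; see, for example, [4]. For $2\le k\le m'\le n$, the sizes $|T_i\cap[m']|$ form a uniform composition of $m'$ into $k$ positive parts. Each has mean $m'/k$ and second moment at most $2(m'/k)^2$, and takes any given value with probability at most $k/m'$. For fixed $k$, as the tree grows, the proportions converge almost surely to a Dirichlet$(1,\dots,1)$ vector.

### 2.2 Rare labels

Call a random set $\mathcal R\subseteq[n]$ *rare* if there is $c>0$ with the following property. For all fixed $r$ and $r'$, conditionally on the parents of any $r'$ labels, any $r$ given labels all lie in $\mathcal R$ with probability $O(n^{-cr})$. A union of boundedly many rare sets is rare.

For fixed $\rho\in(0,1)$, call $i$ *deviant* if $|k_i-\log(n/i)|>\rho L$, or if $i\le m$ and $|a_i-\ell|>\rho L$. The following three sets are rare.

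- The deviant labels. Fixing $r'$ parents changes the counts and their means by $O(1)$, so we may apply (2.1) with $t_j=\pm\rho/2$.
- Under (D1), the labels with $|\xi_i|>\rho L$. This holds because $\phi$ is uniform and independent of $T$ and $G$.
- Under (A1), the endpoints of double edges that have $k_i\le3L$. Indeed, condition on $T$ and $G$, and choose an incident edge for each of $r$ labels. There are at most $(3L)^r$ choices. Each gives a forest with at least $r/2$ edges, which $\phi$ maps into $G$ with probability $O(n^{-\delta r/2})$.

**Lemma 2.2.** *If $\mathcal R$ is rare, there is a constant $r_0$ such that the following holds w.h.p. for every fixed $g$. Each set $D_i$ contains at most $r_0$ elements of $\mathcal R$ within distance $g$ of $i$, and no element of $\mathcal R$ is within distance $g$ of the root.*

*Proof.* The paths from $i$ to $r$ such descendants form an increasing tree with at most $rg$ edges. Each possible tree occurs with probability $\prod_v1/(v-1)$, the product being over its vertices other than $i$. These probabilities sum to $O(L^{rg})$. So $i$ has $r$ such descendants in $\mathcal R$ with probability $O(L^{rg}n^{-cr})$. Take $r>1/c$ and a union bound for the first claim, and $r=1$ for the second. ∎

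### 2.3 Edges in graphs with given degrees

The next lemma is an application of the switching method; see McKay and Wormald [10].

**Lemma 2.3.** *Let $\gamma=\gamma_n\to0$ satisfy $1/\gamma\le d\le\gamma n$. Let $R$ be a graph on $V$ of maximum degree at most $\gamma d$. Choose uniformly a graph that contains $R$ and has prescribed degrees, all within $\gamma d$ of $d$. Let $U\subseteq V$ with $|U|\le\gamma n$, and condition on the presence or absence of some pairs inside $U$.*

*Then any other pair $uv\notin R$ inside $U$ is present with probability at most $(1+C\gamma)p$. It is present with probability at least $(1-C\gamma)p$ if each of $u,v$ lies in at most $\gamma d$ pairs conditioned to be present. Here $C$ is an absolute constant.*

*Proof.* A switching uses six distinct vertices $u,v,x,y,x',y'$. It deletes $uv,xy,x'y'$ and inserts $vx,yx',y'u$, which preserves all degrees. We count the switchings between graphs of the conditioned class.

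A graph containing $uv$ admits $(1+O(\gamma))(nd)^2$ switchings. The upper bound is clear. For the lower bound, choose disjoint oriented edges $xy$ and $x'y'$ outside $R$, with no endpoint in $U$, such that the three pairs to be inserted are absent. These requirements exclude $O(\gamma nd+d^2)$ choices for each edge.

A graph not containing $uv$ admits at most $(1+O(\gamma))nd^3$ reverse switchings. Under the extra assumption it admits at least $(1-O(\gamma))nd^3$. To see this, choose edges $vx$ and $uy'$, with $x\ne y'$, that are neither conditioned nor in $R$. Then choose an oriented edge $yx'\notin R$, disjoint from $U\cup\{x,y'\}$, such that $xy$ and $x'y'$ are absent.

Double counting gives the claimed bounds for the odds of $uv$. Since $p\le\gamma$, they also hold for its probability. ∎

## 3. Root finding by repeated filtering

In this section we prove Theorem 1.7. Define
$$A_\alpha=\{u:d_H(u)\ge d+(1-\alpha)L\},\qquad C_\alpha=\{v:|N_H(v)\cap A_\alpha|\ge\alpha L/20\}.$$
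For a probability measure $\nu$ on the vertices of a tree, define a probability vector $\Pi^\nu$ by
$$\Pi^\nu(v)\ \propto\ \prod_{e}\nu(\text{the side of }e\text{ containing }v),\tag{3.1}$$
where the product runs over the edges of the tree. The product is positive on the support of $\nu$.

**The procedure.** Put $\alpha=\delta/13$, and let $\widehat\nu$ be uniform on $C_\alpha$. Find the component $\widehat T$ of $H[C_{6\alpha}]$ that contains $C_\alpha$, and output $\Pi^{\widehat\nu}$ computed on $\widehat T$. If $C_\alpha$ is empty or is not contained in a tree component, output the uniform vector.

For the analysis we identify $V$ with $[n]$ through $\phi$. Then $G$ is a uniformly relabeled copy of a fixed graph, independent of $T$.

### 3.1 Filtering

**Lemma 3.1.** *For every fixed $\alpha\in(0,\delta/2]$, w.h.p.*
$$[n^{\alpha/5}]\subseteq C_\alpha\subseteq[n^{1.05\alpha}]\qquad\text{and}\qquad|C_\alpha|\ge\tfrac12n^{0.8\alpha}.$$

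*Proof.* Put $\rho=\alpha/100$ and $r=\lceil\rho L\rceil$. Condition on a tree satisfying the bounds of Lemma 2.1(1).

If a vertex $u$ of $G$ lies in $A_\alpha$, its label has tree degree at least $(1-\alpha)L-\xi_u$. For large $n$, the fraction of such labels is at most
$$\min\{1,L^22^{\xi_u-(1-\alpha)L}\}\le w_u.$$
By (A3), a given vertex $v$ of $G$ has at least $r$ noise neighbors in $A_\alpha$ with probability at most
$$\frac2{r!}\Big(\sum_{u\in N_G(v)}w_u\Big)^r=n^{-\omega(1)}.$$
So w.h.p. every vertex has at most $\rho L$ noise neighbors in $A_\alpha$.

Call $u$ *ordinary* if it is not deviant (with cutoff $m=n$), is not an endpoint of a double edge, and has $|\xi_u|\le\rho L$. By (A2), a given label has $r$ children violating the last condition with probability at most $2^{3L}o(1)^r=n^{-\omega(1)}$. Together with Lemma 2.2, this shows that w.h.p. every label has at most $2\rho L$ children that are not ordinary.

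An ordinary label satisfies $|d_H(u)-d-\log(n/u)|\le2\rho L$. It therefore belongs to $A_\alpha$ if $u\le n^{0.95\alpha}$, and does not if $u>n^{1.05\alpha}$. Hence a label $v>n^{1.05\alpha}$ has at most $3\rho L+1<\alpha L/20$ neighbors in $A_\alpha$.

Conversely, $v\in C_\alpha$ whenever $v$ has at least $\alpha L/10$ children in $[n^{0.95\alpha}]$. For $v\le n^{\alpha/5}$, the mean of this count is at least $0.75\alpha L-O(1)$. By (2.1), the count falls short with probability $O(n^{-0.28\alpha})$, and a union bound applies. For $v\le n^{0.8\alpha}$, the mean is at least $0.15\alpha L-O(1)$, so the count falls short with probability $o(1)$. Markov's inequality gives the size bound. ∎

From now on $\alpha=\delta/13$. The expected number of noise edges inside $[n^{6.3\alpha}]$ is $O(n^{12.6\alpha-\delta})=o(1)$. By Lemma 3.1, w.h.p.
$$C_\alpha\subseteq[n^{1.05\alpha}]\subseteq C_{6\alpha}\subseteq[n^{6.3\alpha}].$$
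Thus w.h.p. $\widehat T$ exists and is a subtree of $T$.

### 3.2 The filtered sample has the correct proportions

Let $\nu$ be the uniform measure on $[n]$.

**Lemma 3.2.** *For every fixed label $u$, $\widehat\nu(D_u)-\nu(D_u)\to0$ in probability.*

*Proof.* Let $k=\lfloor n^{0.6\alpha}\rfloor$ and $m'=\lfloor n^{1.05\alpha}\rfloor$. Let $H^*$ be the union of $G$ and the pieces $T_1,\dots,T_k$, and let $C^*$ be the set $C_\alpha$ computed from $H^*$.

By monotonicity, $C^*\subseteq C_\alpha$. An element of $C_\alpha\setminus C^*$ lies in $[k]$ or has an $H$-neighbor there. W.h.p. $C_\alpha\subseteq[m']$ and $[m']$ spans no noise edge, so
$$|C_\alpha\setminus C^*|\le(3L+1)k=o(|C_\alpha|).$$

Put $N_i=|C^*\cap T_i|$. The pair formed by $G$ and the forest of pieces is independent of $T[k]$, and its law is invariant under permutations of $[k]$. Hence $(N_i)$ is exchangeable and independent of $T[k]$.

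Given $T[k]$ and the multiset of the $N_i$, the quantity $|C^*\cap D_u|=\sum_{i\in D_u\cap[k]}N_i$ is therefore the sum of a sample drawn without replacement. Its mean is $|C^*|\,|D_u\cap[k]|/k$, and its variance is at most $\sum_iN_i^2$. W.h.p. this last sum is at most $\sum_i|T_i\cap[m']|^2$, whose expectation is $O(n^{1.5\alpha})$. On the other hand, $|C^*|^2\ge n^{1.6\alpha}/9$ w.h.p. Chebyshev's inequality gives
$$\widehat\nu(D_u)-|D_u\cap[k]|/k\to0\quad\text{in probability}.$$
Finally, $|D_u\cap[k]|/k$ and $\nu(D_u)$ have the same almost sure limit. ∎

### 3.3 Recovering the noiseless posterior

*Proof of Theorem 1.7.* The posterior $\Pi(v)$ is proportional to the number of increasing labelings of the tree rooted at $v$. By the hook length formula, this is proportional to $\prod_e1/n_e(v)$, where $n_e(v)$ is the size of the side of $e$ not containing $v$; see [11, 5]. Since $n_e(v)(n-n_e(v))$ does not depend on $v$, we have $\Pi=\Pi^\nu$.

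When $\widehat T$ is a subtree of $T$ supporting $\widehat\nu$, formula (3.1) gives the same vector on $\widehat T$ as on $T$. It remains to compare $\Pi^{\widehat\nu}$ with $\Pi^\nu$ on $T$.

For any probability measure $\omega$ on $T$, write $f_u=\omega(D_u)$. By (3.1),
$$(1-f_u)\,\Pi^\omega(u)=f_u\,\Pi^\omega(\pi(u)).\tag{3.2}$$
We claim that $\Pi^\omega(D_u)\le2f_u\Pi^\omega(\pi(u))$ whenever $f_u\le1/4$. Indeed, by induction from the leaves,
$$\Pi^\omega(D_u)\le(1+2f_u)\Pi^\omega(u)=\frac{1+2f_u}{1-f_u}\,f_u\Pi^\omega(\pi(u))\le2f_u\Pi^\omega(\pi(u)).$$
Summing over the labels $u>k$ with $\pi(u)\le k$, we find that $\Pi^\omega([n]\setminus[k])\le2\rho$ whenever all the pieces $T_1,\dots,T_k$ have $\omega$-mass at most $\rho\le1/4$.

Fix $\rho$, and then a large $k$. By the Dirichlet limit and Lemma 3.2, this condition holds for both $\nu$ and $\widehat\nu$ with probability at least $1-\rho$, for large $n$. By (3.2), the law $\Pi^\omega(\,\cdot\mid[k])$ is a continuous function of $(f_2,\dots,f_k)\in(0,1)^{k-1}$. The values for $\nu$ and $\widehat\nu$ converge in probability to the same point of this open cube. Letting $\rho\to0$ shows that $\|\Pi^{\widehat\nu}-\Pi^\nu\|_1\to0$ in probability, and hence in mean. ∎

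## 4. Impossibility of root finding

**Proposition 4.1.** *Under the assumptions of Theorem 1.5(2), fix $\zeta\in(0,\eta/10)$. Every rule that selects at most $n^{1-5\zeta}q$ vertices captures the root with probability $o(1)$.*

We first prove two general estimates, and then reduce the proposition to them.

### 4.1 A second moment bound using only the root component

Let $\tau$ be a tree on a label set $I$, with root $1$ and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $Y$ be a disjoint set of spare labels, and let $X$ be a set of $|I|+|Y|$ vertices. Consider a random bijection $\psi:I\cup Y\to X$ and a random graph $J$ on $X$, with joint law proportional to
$$\Psi(\psi)\,\mathbb Q(J)\,\mathbf 1\{\psi(\tau)\subseteq J\}.\tag{4.1}$$
Here $\Psi\ge0$ is a weight function and $\mathbb Q$ is a probability measure. Fix $\Delta_1\ge2\Delta$, and let $\mathcal G_r$ be the event that $J$ has maximum degree at most $r\Delta_1$. We assume the following for some $I^\circ\subseteq I$ and $\theta\in(0,1)$.

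- **(a)** Under $\mathbb Q$, given the states of any other pairs, a pair is present with probability at most $pe^{1/\Delta}$. It is present with probability at least $pe^{-1/\Delta}$ if the pairs conditioned to be present have maximum degree at most $3\Delta_1$.
- **(b)** Every subtree of $\tau$ that contains $1$ and has $s$ vertices has at most $\theta(s-1)$ vertices outside $I^\circ$.
- **(c)** For each $i\in I^\circ$ there are at least $h$ labels $j\in Y$ such that $\Psi(\psi\circ(i\,j))\ge\Psi(\psi)/\Lambda$ for all $\psi$. Here $(i\,j)$ denotes the transposition.

**Lemma 4.2.** *Put $b=\Lambda/h$, and suppose that $4e^6\Delta^3b^{1-\theta}\le p\le1$. For any set $\widehat S(J)$ of at most $K$ vertices,*
$$\mathbb P\big(\psi(1)\in\widehat S,\ \mathcal G_1\big)\le\sqrt{4e^6\Delta^3bK}.$$

*Proof.* Let $Z=\sum_\psi\Psi(\psi)\mathbf 1\{\psi(\tau)\subseteq J\}$, and normalize $\Psi$ so that $\mathbb E_{\mathbb Q}Z=1$. Let $Z^x$ be the part of this sum with $\psi(1)=x$.

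Below, $F$ denotes a subtree of $\tau$ containing $1$, with $s=|F|$ vertices. There are at most $(e\Delta)^s$ such subtrees. Let $e_F\le\Delta s$ be the number of edges of $\tau$ meeting $F$. Let $\tau-F$ be the forest left after deleting the vertices of $F$, and put
$$Z_F=\sum_\psi\Psi(\psi)\mathbf 1\{\psi(\tau-F)\subseteq J\}.$$
For an injection $f:F\to X$, let $Z_{F,f}$ be the part of this sum with $\psi|_F=f$. It does not depend on the pairs meeting $f(F)$.

**Step 1: two bounds on $Z_F$.** Fix $\psi$, and condition on all pairs except the images of the $e_F$ deleted edges. If the conditioned graph lies in $\mathcal G_2$, then by (a) these images are all present with probability at least $e^{-s}p^{e_F}$. Summing over $\psi$ gives
$$p^{e_F}\,\mathbb E_{\mathbb Q}[Z_F;\mathcal G_2]\le e^s.\tag{4.2}$$

Next, release the constraints $\psi(i)=f(i)$ in $Z_{F,f}$ one at a time. For $i\in I^\circ$, the maps $\psi\mapsto\psi\circ(i\,j)$ from (c) preserve the other constraints and the forest $\psi(\tau-F)$. They are injective and have disjoint images, because $j$ becomes the label placed at $f(i)$. So releasing $i$ multiplies the sum by at least $1/b$. Since $b\le1$, assumption (b) gives
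$$Z_{F,f}\le b_sZ_F,\qquad\text{where }b_s=b^{1+(1-\theta)(s-1)}.\tag{4.3}$$

**Step 2: a reference density.** Define
$$\widetilde Z=\sum_F(2e^2\Delta)^{-|F|}p^{e_F}Z_F.$$
It is positive whenever $Z$ is, and (4.2) gives $\mathbb E_{\mathbb Q}[\widetilde Z;\mathcal G_1]\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb P\big(\psi(1)\in\widehat S,\ \mathcal G_1\big)^2=\mathbb E_{\mathbb Q}\Big[\sum_{x\in\widehat S}Z^x;\mathcal G_1\Big]^2\le K\,\mathbb E_{\mathbb Q}\Big[\sum_x\frac{(Z^x)^2}{\widetilde Z};\mathcal G_1\Big].\tag{4.4}$$

**Step 3: the second moment.** Expand the last expectation over pairs $\psi,\psi'$ with $\psi(1)=\psi'(1)$. Let $S$ be the vertex set of the component of this common root in $\psi(\tau)\cap\psi'(\tau)$. Put $F=\psi^{-1}(S)$, $F'=\psi'^{-1}(S)$ and $f=\psi|_F$. The map $\iota=\psi'^{-1}\circ f$ is a root-preserving isomorphism from $F$ to $F'$. By (4.3),
$$\frac1{\widetilde Z}\le\frac{(2e^2\Delta)^s\,p^{-e_F}\,b_s}{Z_{F,f}}.$$

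Let $E$ be the set of edges of $\psi(\tau)\cup\psi'(\tau)$ meeting $S$. Since $S$ is a whole component of the intersection, $|E|=e_F+e_{F'}-(s-1)$. Also,
$$\mathbf 1\{J\in\mathcal G_1\}\le\mathbf 1\{J\setminus E\in\mathcal G_1\}\le\mathbf 1\{J\in\mathcal G_2\}.$$
We use the middle indicator and integrate out the pairs of $E$ by (a). The term of $(\psi,\psi')$ is then at most
$$(2e^4\Delta)^sb_s\,p^{e_{F'}-s+1}\,\Psi(\psi)\Psi(\psi')\,\mathbb E_{\mathbb Q}\Big[\frac{\mathbf 1\{\psi(\tau-F)\cup\psi'(\tau-F')\subseteq J\}}{Z_{F,f}};\mathcal G_2\Big].$$

Fix $F$, $\iota$ and $f$. Summing over all $\psi$ extending $f$ cancels the denominator. Summing over all $\psi'$ extending $f\circ\iota^{-1}$, and then over $f$, leaves at most $\mathbb E_{\mathbb Q}[Z_{F'};\mathcal G_2]$. By (4.2), each pair $(F,\iota)$ contributes at most $(2e^5\Delta)^sb_sp^{1-s}$. There are at most $(e\Delta^2)^s$ such pairs of size $s$. So the last expectation in (4.4) is at most
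$$b\sum_{s\ge1}(2e^6\Delta^3)^s\big(b^{1-\theta}/p\big)^{s-1}\le4e^6\Delta^3b.\qquad∎$$

### 4.2 Moving children between parents

Consider a bipartite graph with sides $P$ and $W$, each of size at most $n$, and biadjacency matrix $\mathsf A$. Let $P^*\subseteq P$, let $2\le\ell\le L$, and let $c_0>0$ be a constant. Assume that $p|P|\to\infty$, that $|P^*|=o(|P|)$, and that the following hold uniformly.

- **(E1)** Each $x\in P$ has $(1+o(1))p|W|$ neighbors. Each $w\in W$ has $(1+o(1))p|P|$ neighbors, of which $o(p|P|)$ lie in $P^*$.
- **(E2)** $\|\mathsf A-p\mathbf 1\mathbf 1^{\top}\|\le n^{-c_0}p|P|$ in operator norm.

An *assignment of type* $a\in\mathbb N^P$ is a map $\chi:W\to P$ that sends each vertex to a neighbor and has $|\chi^{-1}(x)|=a_x$ for all $x$. Let $N(a)$ be the number of such assignments. Call $a$ *$\rho'$-balanced* if its entries sum to $|W|$, all lie in $[\ell/2,3\ell]$, and satisfy $|a_x-\ell|\le\rho'\ell$ outside $P^*$.

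The proof of the next lemma counts alternating paths with a random walk, as Granet and Joos [9] do for perfect matchings in dense expanders.

**Lemma 4.3.** *Let $\rho'>0$ be fixed and sufficiently small in terms of $c_0$. Suppose that $x\ne x'$, and that $a$ and $a'=a+\mathbf e_x-\mathbf e_{x'}$ are both $\rho'$-balanced. Then, for large $n$,*
$$N(a')\prod_za'_z!=e^{O(\rho')}\,N(a)\prod_za_z!\,,$$
*where the implied constant depends only on $c_0$.*

*Proof.* Put $t_0=\lceil4/c_0\rceil$ and $t=2t_0$. An *$(x,x')$-chain* for $\chi$ is a sequence of distinct vertices $w_0,\dots,w_t\in W$ such that $w_0\sim x$, $w_{i+1}\sim\chi(w_i)$ for $i<t$, and $\chi(w_t)=x'$.

Reassigning $w_0$ to $x$, and each $w_{i+1}$ to $\chi(w_i)$, turns type $a$ into type $a'$. The reversed sequence is an $(x',x)$-chain for the new assignment, and it undoes the change. We show that every assignment of a balanced type $a$ has
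$$(1+O(\rho'))\,a_{x'}\,(p|W|)^{t+1}/|W|\tag{4.5}$$
$(x,x')$-chains. Double counting then gives $a'_xN(a')=e^{O(\rho')}a_{x'}N(a)$, which is the claim.

Let $\mathsf M$ be the Markov kernel that moves from $w$ to a uniform neighbor of $\chi(w)$. Its column sums are $\sum_{z\sim w'}a_z/\deg z$. They equal $1+O(\rho')$, by (E1) and because $|W|=(1+O(\rho'))\ell|P|$.

Pushing a vector forward by $\chi$ multiplies its Euclidean norm by at most $\sqrt{3\ell}$. If $\mathsf D$ is the diagonal matrix of degrees on $P$, then
$$\mathsf D^{-1}\mathsf A-\frac{\mathbf 1\mathbf 1^\top}{|W|}=\mathsf D^{-1}\big(\mathsf A-p\mathbf 1\mathbf 1^\top\big)\Big(\mathsf I-\frac{\mathbf 1\mathbf 1^\top}{|W|}\Big),$$
and this has norm at most $2n^{-c_0}$ by (E2). So $\mathsf M$ contracts row vectors of sum zero by a factor $n^{-c_0/2}$. Comparing with the walk started from the uniform law, we obtain, for every initial law $\omega$,
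$$\omega\mathsf M^r(w)=(1+O(\rho'))/|W|\qquad(t_0\le r\le t).\tag{4.6}$$

Now let $\omega$ be uniform on the neighbors of $x$, and let $w_0,\dots,w_t$ be the walk. For $i<j$,
$$\mathbb P(w_i=w_j,\ w_t=w)\le\max_{w'}\mathsf M^{j-i}(w',w')\cdot\omega\mathsf M^{t-j+i}(w).$$
One of the two exponents is at least $t_0$, so one factor is $O(1/|W|)$ by (4.6). The other is at most $1/\min_z\deg z=o(1)$. Thus the walk is an $(x,x')$-chain with probability $(1+O(\rho'))a_{x'}/|W|$. Each trajectory has probability $(1+o(1))(p|W|)^{-t-1}$, and (4.5) follows. ∎

### 4.3 Decoys

We now work under the assumptions of Proposition 4.1.

**Choice of the cutoff.** By (D2), $q\ge\mu(0)2^{-L}=n^{-\log2-o(1)}$. The sum defining $q$ has $n^{o(1)}$ nonzero terms. Hence there is an integer $j_0\in[0,L]$ with $\mu(j_0)2^{j_0-L}\ge qn^{-o(1)}$. Indeed, if the index of the largest term is outside $[0,L]$, then (D2) lets us replace it by $0$ or $\lfloor L\rfloor$.

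It suffices to argue along subsequences on which $j_0/L$ converges, say to $1-\kappa_0$. Put $\kappa=\min\{1,\kappa_0+\zeta\}$. By (D2), for large $n$,
$$\mu(j)\ge q\,n^{\kappa\log2-\zeta}\qquad\text{for all integers }0\le j\le(1-\kappa)L.\tag{4.7}$$
Take the cutoff $m=\lfloor n^{1-\kappa/2}\rfloor$, so that $\ell=\kappa L/2+o(1)$. Since $\mu(0)\le1$ and $dq\ge n^\eta$, (4.7) implies $d\ge n^{\kappa\log2+\eta-\zeta}$. Therefore
$$pm\ge n^{\eta/2}.\tag{4.8}$$
Finally, fix $\rho>0$ sufficiently small in terms of $\eta$, $\zeta$ and $\kappa$.

**The hidden tree.** Call a label *bad* if it is deviant, has $|\xi_i|>\rho L$, or is an endpoint of a double edge. Put $i_0=\lceil\log L\rceil$. The branch of $i_0$ is set aside to supply the decoys. Let $I=[m]\setminus D_{i_0}$, and let $\tau$ be the subtree spanned by $I$. Let $I^\circ$ consist of the labels of $I$ that are neither bad nor equal to $\pi(i_0)$.

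The *excess* of a label is $y_i=d_H(\phi(i))-d$. For $i\in I^\circ$ it lies in $[\ell-2\rho L,\ L+2\rho L]$. For each integer $y$ in this interval, define
$$j(y)=\min\big\{(y-1-\lceil2\ell\rceil)_+,\ \lfloor(1-\kappa)L\rfloor\big\},\qquad a(y)=y-1-j(y).$$
Then $\ell-3\rho L\le a(y)\le2\ell+3\rho L$.

**Definition 4.4 (Decoys and anchors).** A label $i\in(m/2,m]$ is a *candidate* if:

- its parent lies in $D_{i_0}\cap[m/2]$, and it has no child in $[m]$;
- it is not an endpoint of a double edge;
- $(a_i,\xi_i)=(a(y),j(y))$ for some $y$, in which case $y_i=y$.

For $z\in D_{i_0}\cap[m/2]$, let $\bar a_z$ be $a_z$ plus the number of candidate children of $z$. Call $z$ an *anchor* if it is not an endpoint of a double edge and $|\bar a_z-\ell|\le2\rho L$. A *decoy* is a candidate whose parent is an anchor.

Write $\Gamma$ for the set of anchors and $Y$ for the set of decoys, and put
$$P=I^\circ\cup Y\cup\Gamma,\qquad W=\{w>m:\pi(w)\in P\},\qquad P^*=\{i\in I^\circ\cup Y:y_i>\ell+3\rho L\}.$$

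**Lemma 4.5.** *For every fixed $\theta\in(0,1)$, the following hold w.h.p.*

1. *The tree $\tau$ and the set $I^\circ$ satisfy assumption (b).*
2. *$|P|=(1-o(1))m$, $|P^*|=o(m)$, and $|\Gamma|\ge m/\sqrt L$. No label has more than $\rho L/2$ children in $(m/2,m]$.*
3. *Each integer $y\in[\ell-2\rho L,L+2\rho L]$ is the excess of at least $h=n^{1-3\zeta}q$ decoys.*

*Proof.* (1) The depth of $i_0$ tends to infinity in probability. By Lemma 2.2, there is a constant $r_1$ such that, for each fixed $g$, two things hold w.h.p. Every label of $I\setminus I^\circ$ has depth greater than $g$. Moreover, no label has more than $r_1$ descendants in $I\setminus I^\circ$ within distance $g$.

Let $F$ be a subtree of $\tau$ containing the root. Charge each label of $F\setminus I^\circ$ to its $g$ nearest ancestors, all of which lie in $F\setminus\{1\}$. This gives $g|F\setminus I^\circ|\le r_1(|F|-1)$. Take $g\ge r_1/\theta$.

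(2) By the urn facts, w.h.p. $|D_{i_0}\cap[m]|=o(m)$ and $|D_{i_0}\cap[m/2]|\ge2m/\sqrt L$. By Markov's inequality, w.h.p. at most $mn^{-c}$ labels of $[m]$ are bad, for some $c>0$. The number of children of a label in $(m/2,m]$ has mean at most $1$, so it exceeds $\rho L/2$ with probability $n^{-\omega(1)}$. Consequently, every label of $D_{i_0}\cap[m/2]$ that is not bad is an anchor. Finally, $P^*\subseteq[mn^{-\rho}]\cup(D_{i_0}\cap[m])$.

(3) Among the last $\lfloor m/L\rfloor$ labels of $[m]$, w.h.p. at least $m/L^{3/2}$ have their parent in $D_{i_0}\cap[m/2]$. The expected number of these last labels with a child in $[m]$ is $O(m/L^2)$. So w.h.p. we can select, as a function of $T[m]$, at least $m/L^3$ labels that have distinct parents and satisfy the first condition for a candidate.

Condition on $T[m]$ and fix $y$. For a selected label $i$, let $E_i$ be the event that $a_i=a(y)$, $\xi_i=j(y)$ and $a_{\pi(i)}=\lceil\ell\rceil$. The Poisson rate function $x\log x-x+1$ is continuous, and is at most $2\log2-1$ on $[1,2]$. So, for small $\rho$, Stirling's formula gives
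$$e^{-\ell}\ell^{a(y)}/a(y)!\ \ge\ n^{\kappa/2-\kappa\log2-\zeta}.$$
The values $\xi_i$ form a uniformly permuted list, independent of $T$. By Lemma 2.1(2) and (4.7),
$$\sum_i\mathbb P(E_i)\ge n^{1-2\zeta-o(1)}q,\qquad\mathbb P(E_i\cap E_{i'})\le\big(1+O(L^2/m)\big)\mathbb P(E_i)\mathbb P(E_{i'})\quad(i\neq i').$$
By Chebyshev's inequality, at least half the expected number of these events occur, except with polynomially small probability.

Now condition on $T$, with maximum degree at most $3L$, on $\phi$, and on all noise degrees. By Lemma 2.3, the probability that $i$ or $\pi(i)$ is an endpoint of a double edge is $O(Lp)$. So, with probability $1-O(Lp)$, at least half of the labels for which $E_i$ occurs are decoys. A union bound over the $O(L)$ values of $y$ finishes the proof. ∎

### 4.4 Revealing most of the tree

Extra information can only help the statistician. We reveal the following data, denoted by $\mathcal D$:

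- the values $k_i$ and $\xi_i$ for all labels, and the double edges, as pairs of labels;
- the sets $I^\circ,Y,\Gamma,W$, and the parent of every label outside $Y\cup W$;
- the position $\phi(i)$ of every label outside $I^\circ\cup Y$, and the $H$-degree of every vertex.

These data determine $\tau$, the excesses $y_i$, the set $X=\phi(I\cup Y)$, and the images of $P,P^*,\Gamma,W$ under $\phi$.

**Lemma 4.6.** *Given $\mathcal D$, the triple $(\phi,T,H)$ is uniform over all triples such that:*

1. *$\phi$ has the revealed values and places each label $i$ at a vertex of revealed degree $d+y_i$;*
2. *$T$ has the revealed parents and degrees, with $\pi(Y)\subseteq\Gamma$ and $\pi(W)\subseteq P$;*
3. *$H$ has the revealed degrees and contains $\phi(T)$.*

*Proof.* The triple $(\phi,T,G)$ is uniform. Once the double edges are known, $G$ is recovered from $(\phi,T,H)$ by adding their images to $H\setminus\phi(T)$. So we only need to check that every listed triple is a possible outcome that produces the same data.

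The tree is recursive, because $\Gamma\subseteq[m/2]$, $Y\subseteq(m/2,m]$ and $P\subseteq[m]$. No double edge meets $P$, so the double edges remain in the tree, and the recovered $G$ has the correct degrees.

Decoys have no children in $[m]$ and remain attached to $D_{i_0}\cap[m/2]$. Hence $D_{i_0}\cap[m]$ is unchanged. Since tree degrees are fixed, so is $a_i$ for each $i\in[m]\setminus\Gamma$. It follows in turn that $I^\circ$, the set of candidates, the numbers $\bar a_z$, and the sets $\Gamma,Y,W$ are unchanged. ∎

We also reveal a map $\sigma:X\to\phi(\Gamma)$ that proposes a parent for every vertex of $X$. If $x$ is the position of a decoy, $\sigma(x)$ is the position of its parent. Otherwise, $\sigma(x)$ is chosen independently and uniformly among the $d_\Gamma(x)$ neighbors of $x$ in $\phi(\Gamma)$, with a dummy value if there are none.

Finally, put $U=X\cup\phi(\Gamma\cup W)$ and $J=H[X]$, and let $B$ consist of the edges of $H[U]$ not inside $X$. Set
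$$c_0=\min\{\eta,\kappa\}/8,\qquad\gamma=n^{-2c_0},\qquad\Delta=3L,\qquad\Delta_1=\gamma d/4.$$

**Lemma 4.7.** *W.h.p., $H[U]$ has maximum degree at most $\Delta_1$, and the bipartite subgraph of $B$ between $\phi(P)$ and $\phi(W)$ satisfies (E1) and (E2), with exceptional set $\phi(P^*)$. Moreover, $d_\Gamma(x)=(1+o(1))p|\Gamma|$ for all $x\in X$, and every fiber of $\sigma$ has at most $\rho L$ elements.*

*Proof.* Condition on $\mathcal D$, $\phi$ and $T$. We may assume the conclusions of Lemma 4.5 and that $\max_ik_i\le3L$. Then $|U|=O(Lm)=o(\gamma n)$. By Lemma 4.6, Lemma 2.3 applies to $H$ with $R=\phi(T)$.

Expose the pairs inside $U$ one at a time using independent uniform variables, in the spirit of [8]. This couples $H$ with nested binomial random graphs $G_-\subseteq G_+$ on $U$, of densities $(1\mp C\gamma)p$, so that
$$G_-\subseteq H[U]\subseteq G_+\cup\phi(T)$$
whenever $G_+$ has maximum degree at most $\gamma d$. In view of (4.8), Chernoff bounds now give the maximum degree, (E1), and the estimate for $d_\Gamma$.

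By the matrix Bernstein inequality [12, Theorem 1.6], the relevant biadjacency matrix of $G_+$ is w.h.p. within $O(\sqrt{p|U|L}+L)$ of its mean in operator norm. This mean is within $O(\gamma p|U|)$ of $p\mathbf 1\mathbf 1^\top$. The difference between the matrices of $G_+$ and $H$ has absolute row and column sums $O(\gamma p|U|+L)$, which also bounds its norm. By (4.8), the total is at most $n^{-c_0}p|P|$, proving (E2).

A fiber of $\sigma$ contains at most $\rho L/2$ decoy positions, by Lemma 4.5(2). Given $H$, the number of its other elements is a sum of independent indicators with total mean $O(pm/(p|\Gamma|))=O(\sqrt L)$. It exceeds $\rho L/2$ with probability $n^{-\omega(1)}$. ∎

### 4.5 Proof of the lower bound

*Proof of Proposition 4.1.* Condition on $(\mathcal D,B,\sigma)$. We may assume that all tree degrees are at most $3L$, and that those conclusions of Lemmas 4.5 and 4.7 that depend only on these data hold. Let $\psi=\phi|_{I\cup Y}$. Call a bijection $I\cup Y\to X$ *admissible* if it satisfies the first condition of Lemma 4.6.

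**The conditional law.** For admissible $\psi$, the map $\sigma$ determines the parents of the decoys. The parents of $W$ must then form an assignment along edges of $B$. Its type $a^\psi$ is given by
$$a^\psi_{\psi(i)}=a_i\quad(i\in I^\circ\cup Y),\qquad a^\psi_{\phi(z)}=\bar a_z-\big|\sigma^{-1}(\phi(z))\cap\psi(Y)\big|\quad(z\in\Gamma).$$

Consider the tree edges that are neither in $\tau$ nor parent edges of $Y\cup W$. Their endpoints have revealed positions, so their image is a known graph $R$. It has no edge inside $X$. Take a uniform graph that has the revealed degrees, contains $R$, and agrees with $B$ on the pairs of $U$ not inside $X$. Let $\mathbb Q$ be the law of its restriction to $X$.

By Lemma 4.6 and the definition of $\sigma$, the conditional law of $(\psi,J)$ has the form (4.1), with
$$\Psi(\psi)=\mathbf 1\{\psi\text{ admissible}\}\ N(a^\psi)\prod_{i\in I}\frac1{d_\Gamma(\psi(i))}.$$
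Given $J$, the remaining edges of $H$ are independent of $\psi$. So any root-finding rule is, for our purposes, a randomized function of $J$.

**The assumptions of Lemma 4.2.** Assumption (a) follows from Lemma 2.3, because $B$ has maximum degree at most $\Delta_1$, $4\Delta_1=\gamma d$, and $\gamma=o(1/\Delta)$. Assumption (b) holds with $\theta=\eta/4$, by Lemma 4.5(1).

For (c), we first note that $a^\psi$ is $\rho'$-balanced for *every* admissible $\psi$, with $\rho'=7\rho/\kappa$. Its sum does not depend on $\psi$, and its entries are as follows.

- A label of $I^\circ$ has $|a_i-\ell|\le\rho L$.
- A decoy has $\ell-3\rho L\le a_i\le2\ell+3\rho L$. If it is placed outside $\phi(P^*)$, then also $a_i<y_i\le\ell+3\rho L$.
- The entry at an anchor is within $3\rho L$ of $\ell$, by the bound on the fibers of $\sigma$.

Let $i\in I^\circ$, and let $j$ be one of the at least $h$ decoys with $y_j=y_i$. If $\psi$ is admissible, so is $\psi\circ(i\,j)$. Put $x=\psi(i)$ and $x'=\psi(j)$. The new type is obtained by exchanging the entries at $x$ and $x'$, and moving one unit from $\sigma(x)$ to $\sigma(x')$.

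The vertices $x$ and $x'$ are both in $\phi(P^*)$ or both outside it. So the change can be made in at most $3\ell+1$ unit moves through balanced vectors. By Lemma 4.3, it changes $N(a)\prod_za_z!$ by a factor $e^{O(\rho'\ell)}=n^{O(\rho)}$. The product of factorials changes by a bounded factor, since exchanging two entries does not affect it. The product of the degrees $d_\Gamma$ changes by a factor $1+o(1)$. As $c_0$ does not depend on $\rho$, assumption (c) holds with $\Lambda=n^\zeta$ once $\rho$ is small enough.

**Conclusion.** We have $b=\Lambda/h=n^{4\zeta}/(nq)$. Since $dq\ge n^\eta$, it satisfies $1/n\le b\le n^{-\eta/2}p$. Hence $b^{1-\theta}\le n^{-\eta/4}p$, and Lemma 4.2 applies. For $K\le n^{1-5\zeta}q$, its bound is $O(L^{3/2}n^{-\zeta/2})$. We average over the revealed data and use that $\mathcal G_1$ holds w.h.p., by Lemma 4.7. ∎

## 5. Proofs of the threshold results

*Proof of Theorem 1.5.* (1) We check the conditions of Theorem 1.7 with $\delta=\eta/2$. Conditions (A1) and (A2) follow from (D1) and the bound on $d$.

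For (A3), note that $\sum_uw_u\le n^{1+\delta}q$, so $p\sum_uw_u\le n^{-\eta/2}$. Put $r=\lceil4/\eta\rceil$, and condition on the degree of each vertex. Suppose that the neighbors of $v$ have total weight at least $2r$. Since all weights are at most $1$, the sum of $w_{u_1}\cdots w_{u_r}$ over ordered tuples of distinct neighbors is then at least $1$. By Lemma 2.3, the expectation of this sum is at most $(2p\sum_uw_u)^r=O(n^{-2})$. So w.h.p. every neighborhood has weight less than $2r$.

(2) Proposition 4.1 gives the lower bound. For the upper bound, fix a small $\zeta>0$ and select the vertices with $d_H(v)\ge d+(1-\zeta)L$. By Lemma 2.2, applied with $\rho=\zeta/2$ to the three rare sets of Section 2.2, the root is selected w.h.p. By Lemma 2.1(1), the expected number of selected vertices is at most $2n^{1+\zeta\log2}q$. Hence $K_n(\varepsilon)\le n^{1+\zeta}q$ for large $n$. ∎

*Proof of Theorem 1.3.* For the first part, apply Theorem 1.7 with $\delta=\min\{\eta,1/2\}$. The sum in (A3) equals $dn^{-(1-\delta)\log2}=o(1)$. The second part is Theorem 1.5(2) with $\mu(0)=1$ and $q=n^{-\log2}$. ∎

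*Proof of Corollary 1.8.* For the first claim, take $d=0$ and $\delta=1/2$ in Theorem 1.7.

For the second, take $d=\lambda$, and $\delta$ small in terms of $\eta$. W.h.p. the maximum degree is at most $L^2$, which gives (A1). Condition (A2) follows from Chebyshev's and Markov's inequalities, since $\lambda=o(L^2)$.

Call $u$ *heavy* if $\xi_u\ge(1-2\delta)L$. Neighbors that are not heavy contribute at most $L^22^{-\delta L}=o(1)$ to (A3). Fix $\rho\in(0,\delta)$ and put $r=\lceil\rho L\rceil$. By Bernstein's inequality,
$$\mathbb P\big(\mathrm{Bin}(n,\lambda/n)\ge\lambda+(1-3\delta)L\big)\le\exp\Big(-\frac{(1-3\delta)^2L^2}{2\lambda+L}\Big)\le\frac1L.$$
Given $v$ and $r$ other vertices, the numbers of edges from these $r$ vertices to the rest of the graph are independent. Therefore $v$ has $r$ heavy neighbors with probability at most $(e\lambda/(rL))^r=n^{-\omega(1)}$. Since $\rho$ is arbitrary, (A3) holds in probability. ∎

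## 6. A discussion of the range of the method

Theorem 1.7 requires only that the noise be independent of the tree and satisfy three conditions on its degrees. No model-specific exchangeability argument is needed, because the random placement of the tree supplies the symmetry. The lower bound uses the randomness of the noise itself. Together, the two results show that uniformly random regular graphs have the smallest threshold exponent among all independent regular noise models.

Two regimes are not settled here. First, our results do not describe the transition inside the window $dq=n^{o(1)}$. Second, the lower bound needs polynomially large degrees, because the chains in Lemma 4.3 must have bounded length. In particular, we do not prove a converse for Erdős–Rényi noise, and we do not claim that the range in Corollary 1.8 is optimal.
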